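# On Predictability in Transitory Traffic: A Sharp Semimartingale Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the general $\Delta_{(i)}$ traffic model of Honnappa, Jain and Ward, $n$ customers arrive independently, with distribution functions that are Lipschitz, in the uniform norm, in a type $p\in[0,1]$. Those authors conjectured that the Gaussian limit of this traffic is a diffusion whose generator is an average of Brownian bridge generators. Assuming continuous arrival distributions, we show that this holds only when all the distributions coincide, and we determine how much of a diffusion description survives.

Let the arrival law have a concave modulus of continuity $\omega$ in the type, measured in total variation. Every such population has a semimartingale limit if and only if $\int_0^1(\omega(h)/h)^{3/2}dh<\infty$. When the integral diverges, we construct a population with nearly uniform distribution functions whose traffic limit and overloaded queue length limit are semimartingales on no subinterval of the arrival period. For every $\omega$ we also find the worst-case order of the expected total variation of the difference between the arrival compensator and the mean arrival function. For $\omega(h)=h^\gamma$ it is $\sqrt n$, $\sqrt n\log n$ or $n^{(1-\gamma)/(1+\gamma)}$, according as $\gamma$ is above, equal to or below $1/3$.

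*Key words:* transitory queues; empirical processes; compensators; Gaussian semimartingales.
*MSC:* 60K25, 60F17, 60G15, 60G48.

## 1. Introduction

A queue that serves a finite population has no steady state, and its analysis rests on approximating the traffic. When customers draw their arrival times independently from one distribution, the approximation is a time-changed Brownian bridge. The bridge solves a stochastic differential equation, so Itô calculus applies. Before the limit, the arrival intensity differs from its mean by only $O(\sqrt n)$ in total, so observing past arrivals cannot change the scale of the fluctuations.

Customers are seldom identical. Honnappa, Jain and Ward [10] let the arrival distribution $F_p$ vary with a type $p$, and obtain a Gaussian limit $\tilde W$ whose covariance is an average of bridge covariances. They conjecture [10, §4.1] that $\tilde W$ is a diffusion with the averaged generator, and they leave open whether it is Markov.

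We ask how far the i.i.d. picture extends in this model, for continuous arrival distributions. The answer depends on a concave modulus $\omega$ bounding the total variation distance between the laws of nearby types.

(i) *Predictability.* Let $V_n$ be the expected integrated absolute difference between the stochastic intensity of the traffic and its mean rate. Theorem 1 gives the worst-case order of $V_n$ for every $\omega$. At Hölder exponents $\gamma\le1/3$, it exceeds $\sqrt n$. A gate that reacts to the arrival stream can then build a backlog far above the diffusion scale, even when service matches the mean arrival rate.

(ii) *An integral test.* All populations with modulus $\omega$ have semimartingale limits exactly when $\int_0^1(\omega(h)/h)^{3/2}dh<\infty$ (Theorem 2). The counterexamples satisfy the Lipschitz hypothesis of [10] with an arbitrarily small constant. They fail in every filtration, so adding state variables does not help.

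(iii) *The conjecture.* The averaged generator describes $\tilde W$ only for i.i.d. customers (Theorem 3).

The main difficulty is that arrivals do not reveal their types. The intensity therefore depends on a posterior distribution over all assignments of customers to the observed epochs. We avoid computing it by means of a deletion lemma, which bounds how well a symmetric statistic can tell which customer is missing.

### Literature Review

Queues with i.i.d. arrival times were studied by Louchard [16] and in [11], and Chakraborty and Honnappa [4] proved strong approximations for them. The functional limit theorem for independent, non-identically distributed observations goes back at least to Shorack [18]. Scheduled traffic is an important heterogeneous case; see Araman and Glynn [1] for scaling limits and Della Corte and Mandjes [6] for large deviations. To our knowledge, the conjecture of [10] and the size of the compensator of unlabelled heterogeneous traffic have not been treated.

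Gaussian semimartingales have a general theory [13, 19], and our test by signs of conditional means is a standard device from it. The closest threshold result we know is Cheridito's [5], for the sum of independent Brownian and fractional Brownian motions. There the semimartingale property coincides with equivalence in law to a Brownian motion. Here it can hold while the law is singular to that of the bridge (Section 4.3).

Unlabelled heterogeneous samples are the permutation mixtures of Han and Niles-Weed [9] and Liang and Han [15]. Their dimension-free comparisons with i.i.d. samples assume a finite $\chi^2$ capacity. The bound in [9] for changing one component, which is the closest relative of our deletion lemma, assumes a finite $\chi^2$ diameter. Both quantities can be infinite under our hypotheses. Exchanging labels through the common part of two laws, as we do, is familiar from the analysis of shuffling in differential privacy [2, 7].

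Section 2 defines the model. Section 3 treats finite populations and Section 4 the limit. Section 5 concludes, and the Appendix proves the lemmas.

## 2. The Traffic Model

A *population* is a family $(F_p)_{p\in[0,1]}$ of continuous distribution functions on $[0,1]$, with $F_p(0)=0$ and $F_p(1)=1$, such that for some $L<\infty$
$$\sup_t|F_p(t)-F_q(t)|\le L|p-q|.\tag{1}$$
This is the hypothesis of [10, §4.1], with the norm read as the uniform norm, as elsewhere in that paper.

In the $n$th system the arrival times $T_i\sim F_{i/n}$, $1\le i\le n$, are independent. Put
$$A^n(t)=\sum_{i}\mathbf 1_{\{T_i\le t\}},\qquad m_n=\mathbb EA^n,\qquad \hat A^n=\frac{A^n-m_n}{\sqrt n},\qquad \bar F=\int_0^1F_p\,dp.$$
By [10, Theorem 4] (see also [18]), $\hat A^n\Rightarrow\tilde W$, a continuous centered Gaussian process with covariance
$$K(s,t)=\int_0^1F_p(s)(1-F_p(t))\,dp,\qquad s\le t.\tag{2}$$

Write $d(F,G)=\sup_B|F(B)-G(B)|$ for total variation distance. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,1]\to[0,1]$ that vanishes only at $0$. Let $\mathcal P(\omega)$ be the class of populations with
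$$d(F_p,F_q)\le\omega(|p-q|).$$
Let $\mathcal P_\varepsilon(\omega)$ be the subclass with $\bar F(t)=t$ and $L\le\varepsilon$. In this subclass $|F_p(t)-t|\le\varepsilon$ for all $p$ and $t$.

**Definition 1 (Predictability).** Let $\Lambda^n$ be the compensator of $A^n$ in its natural filtration. The predictability of the traffic is
$$V_n=\mathbb E\int_0^1|d\Lambda^n-dm_n|.$$

A *control* is a predictable process $H$ with $|H|\le1$. Equivalently, $H_t$ is a jointly measurable function of $t$ and the unordered arrival epochs strictly before $t$, bounded by $1$. A predictable process of finite variation has a predictable $\pm1$-valued density with respect to its variation [12, §I.3]. Hence
$$V_n=\max_H\ \mathbb E\int_0^1H\,d(A^n-m_n),\tag{3}$$
and a $\pm1$-valued control attains the maximum.

### The i.i.d. Case

If $F_p=F$ for all $p$, then $d\Lambda^n=(n-A^n(t-))\,dF/(1-F)$. Consequently
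$$V_n\le\sqrt n\int\sqrt{F/(1-F)}\,dF=\tfrac\pi2\sqrt n .$$

### Notation

We identify distribution functions with measures. The symbol $|B|$ denotes Lebesgue measure, or cardinality for a set of customers. The processes $W$ and $W^0$ are a standard Brownian motion and a standard bridge. Set
$$\omega_j=\omega(2^{-j}),\qquad \Gamma(J)=\sum_{j=1}^J2^{j/2}\omega_j^{3/2},\qquad J_n=\max\{j:n\omega_j\ge2^j\}.$$
The index $J_n$ is defined for large $n$, tends to infinity, and satisfies $2^{J_n}\le n$. Concavity gives $\omega_j\le2\omega_{j+1}$. Splitting the integral into dyadic intervals therefore shows that
$$\Gamma(\infty)<\infty\iff\int_0^1(\omega(h)/h)^{3/2}dh<\infty.\tag{4}$$

## 3. Predictability of Transitory Traffic

We prove an upper bound over $\mathcal P(\omega)$, construct populations that match it, and interpret the result for a queue.

### 3.1. An Upper Bound

In this subsection and in the proof of Lemma 1, $F_i$ denotes the law of $T_i$.

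**Lemma 1 (Deletion Lemma).** *Let $T_1,\dots,T_n$ be independent, and let $g$ be a symmetric Borel function of $n-1$ variables with $|g|\le1$. Put $a_i=\mathbb Eg((T_l)_{l\ne i})$. Let $\{i_k,i_k'\}$, $k\le r$, be disjoint pairs of indices, and let $R$ be a set of at least $r$ other indices. Suppose that*

- *$d(F_{i_k},F_{i'_k})\le\delta\le1/2$ for every $k$;*
- *$d(F_i,F_l)\le1/2$ for every paired index $i$ and every $l\in R$.*

*Then $\sum_{k\le r}(a_{i_k}-a_{i_k'})^2\le144\,\delta$.*

The proof is in the Appendix. The bound does not grow with the number of pairs. By comparison, coupling $T_i$ with $T_l$ gives only
$$|a_i-a_l|\le2d(F_i,F_l).\tag{5}$$

**Proposition 1.** *Let $j_0\ge1$ be the least integer with $\omega_{j_0-1}\le1/2$. For every population in $\mathcal P(\omega)$ and every integer $J$ with $j_0\le J\le\log_2n$,*
$$V_n\le2^{j_0/2}\sqrt n\,\big(20+48\,\Gamma(J)\big)+4n\omega_J^2 .$$

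*Proof.* Fix a control $H$. Let $g_t$ be the symmetric function giving the value of $H_t$ on a list of $n-1$ arrival times. Put
$$a_i(t)=\mathbb Eg_t((T_l)_{l\ne i})-\mathbb EH_t,\qquad f_i=dF_i/dm_n.$$
The value $H_{T_i}$ does not see the arrival at $T_i$. Conditioning on $T_i$ thus gives
$$\mathbb E\int H\,d(A^n-m_n)=\sum_i\int a_i\,dF_i=\int\langle a(t),f(t)\rangle\,m_n(dt),\tag{6}$$
with the Euclidean inner product on $\mathbb R^n$.

For $j\le J$, call the sets $\{i:(k-1)2^{-j}<i/n\le k2^{-j}\}$, $1\le k\le 2^j$, the *blocks of level $j$*. Their sizes differ by at most one and are at least $n2^{-j-1}$. Let $\Pi_j$ be the orthogonal projection that averages over these blocks. Since $\int|f_i-f_l|\,dm_n=2d(F_i,F_l)$,
$$\int\|f-\Pi_jf\|_1\,dm_n\le2n\omega_j.\tag{7}$$

*Oscillation of $a$.* Fix $t$, a level $j$ with $j_0\le j\le J$, and a block $Q$ of level $j_0$. Let $R$ be the other half of the block of level $j_0-1$ containing $Q$. Then $|R|\ge|Q|/2$, and all laws indexed by $Q\cup R$ are within distance $1/2$.

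In each block of level $j$ inside $Q$, choose a maximum matching uniformly at random. Consider such a block, of size $b\ge2$ and with average $\bar a$. The expected sum of squared differences of $a$ over its pairs is
$$\frac{2\lfloor b/2\rfloor}{b-1}\sum_i(a_i-\bar a)^2\ge\sum_i(a_i-\bar a)^2.$$
Lemma 1 applies to all the pairs in $Q$ together, with $\delta=\omega_j$. Therefore
$$\sum_{i\in Q}\big(a_i-(\Pi_ja)_i\big)^2\le144\,\omega_j,\qquad \|a-\Pi_ja\|_2\le12\cdot2^{j_0/2}\sqrt{\omega_j}.\tag{8}$$

By orthogonality,
$$\langle a,f\rangle=\langle\Pi_{j_0}a,f\rangle+\sum_{j=j_0}^{J-1}\langle a-\Pi_ja,\ \Pi_{j+1}(f-\Pi_jf)\rangle+\langle a-\Pi_Ja,\ f-\Pi_Jf\rangle.$$
We integrate the three parts separately.

*The first part.* Let $S_i=1-F_i(t)$ and $S_Q=\sum_{i\in Q}S_i$. Hájek's projection inequality [8] gives
$$\sum_i\operatorname{Var}\big(\mathbb E[H_t\mid T_i]\big)\le\operatorname{Var}H_t\le1.$$
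On $\{T_i\ge t\}$ we have $\mathbb E[H_t\mid T_i]-\mathbb EH_t=a_i(t)$. Hence $\sum_iS_ia_i^2\le1$. By (8) and the triangle inequality, the average $\bar a_Q$ over a block of level $j_0$ satisfies
$$|\bar a_Q|\sqrt{S_Q}\le1+12/\sqrt2<10.$$
The function $S_Q$ decreases continuously from $|Q|$ to $0$. The first part therefore contributes at most
$$10\sum_Q\int\frac{-dS_Q}{\sqrt{S_Q}}=20\sum_Q\sqrt{|Q|}\le20\cdot2^{j_0/2}\sqrt n.$$

*The middle part.* A vector $x$ that is constant on blocks of level $j+1$ satisfies
$$\|x\|_2^2\le\|x\|_\infty\|x\|_1\le2^{j+2}\|x\|_1^2/n.$$
Also, $\Pi_{j+1}$ contracts the $\ell^1$ norm. By (7) and (8), term $j$ contributes at most
$$12\cdot2^{j_0/2}\sqrt{\omega_j}\cdot\frac{2^{1+j/2}}{\sqrt n}\cdot2n\omega_j=48\cdot2^{j_0/2}\sqrt n\;2^{j/2}\omega_j^{3/2}.$$

*The last part.* By (5), $\|a-\Pi_Ja\|_\infty\le2\omega_J$. By (7), this part contributes at most $4n\omega_J^2$.

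Adding the bounds and using (3) and (6) completes the proof. ∎

### 3.2. A Matching Construction

At each scale we reserve a thin set of arrival times for each group of neighbouring types. The number of early arrivals in that set then predicts the number of late ones. Interlacing the sets finely hides this structure from the distribution functions.

For $j\ge1$ and $0\le k<2^j$, define the periodic tent functions
$$\phi_{jk}(p)=\big(1-2^j\operatorname{dist}(p,\ k2^{-j}+\mathbb Z)\big)_+.$$
They satisfy $\sum_k\phi_{jk}=1$, $\int_0^1\phi_{jk}=2^{-j}$ and $\int_0^1\phi_{jk}^2=\frac23\,2^{-j}$.

Fix a countable Borel partition $\mathcal C$ of $[0,1]$ with two properties: each member lies in $[0,\frac12]$ or in $(\frac12,1]$, and every nondegenerate interval contains a member of positive measure. To obtain one, enumerate the rational open intervals within the two halves. In each, choose a closed nowhere dense set of positive measure that avoids the earlier choices. Split the remainder of $[0,1]$ at $\frac12$.

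Call nonnegative weights $(\eta_j)_{j\ge1}$ *admissible* if
$$\sum_j\eta_j\min(1,2^jh)\le\omega(h),\qquad 0\le h\le1.$$
The next two lemmas are proved in the Appendix.

**Lemma 2.** *Given admissible weights and $\varepsilon>0$, there are a population in $\mathcal P_\varepsilon(\omega)$ and disjoint Borel sets $B_{jk}$, with $|B_{jk}|=\eta_j2^{-j}$, such that*
$$F_p(B_{jk}\cap C)=\eta_j\,\phi_{jk}(p)\,|C|,\qquad C\in\mathcal C.\tag{9}$$

**Lemma 3.** *For each $J\in\{1,2,\dots,\infty\}$ there are admissible weights, vanishing for $j>J$, with*
$$\Gamma(J)\le19\sum_j2^{j/2}\eta_j^{3/2}.$$
*If $J=\infty$ and $\omega(h)=h^\gamma$, these weights have $\eta_1>0$, and $\eta_j\asymp2^{-\gamma j}$ when $\gamma<1$.*

**Proposition 2.** *For the population of Lemma 2, put $x_j=n2^{-j}\eta_j$. Then*
$$V_n\ge\frac1{128}\sum_{1\le j\le\log_2n}\frac{4^j}{n}\cdot\frac{x_j^2}{1+\sqrt{x_j}}.$$

*Proof.* Fix $j,k$ with $\nu:=n2^{-j}\ge1$ and $\eta_j>0$. Let $B^-$ and $B^+$ be the parts of $B_{jk}$ in $[0,\frac12]$ and $(\frac12,1]$. By (9), customer $i$ arrives in each part with probability $q_i=\frac12\eta_j\phi_{jk}(i/n)$.

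At most $3\nu$ indices have $\phi_{jk}(i/n)>0$, and at least $\nu/2$ have $\phi_{jk}(i/n)\ge\frac12$. Thus
$$\lambda:=\sum_iq_i\le\tfrac32x_j,\qquad \sum_iq_i^2\ge\frac{\eta_jx_j}{32}.$$

Let $N$ count the arrivals in $B^-$, and let $N_i$ be the same count without customer $i$. Let $\psi(y)$ be $(\lambda-y)/(1+2\sqrt\lambda)$ truncated to $[-1,1]$. Set $H=\psi(N)$ on $B^+$. Conditioning on $T_i$ shows that $B^+$ contributes to (3) the amount
$$\sum_i\operatorname{Cov}\big(\psi(N),\mathbf 1_{\{T_i\in B^+\}}\big)=\sum_iq_i^2\,\mathbb E\big[\psi(N_i)-\psi(N_i+1)\big].$$

The count $N_i$ has mean $\lambda-q_i$ and variance at most $\lambda$. By Chebyshev's inequality, with probability at least $3/4$ both $N_i$ and $N_i+1$ are within $1+2\sqrt\lambda$ of $\lambda$. Since $\psi$ is nonincreasing, the contribution is at least
$$\frac34\cdot\frac{\sum_iq_i^2}{1+2\sqrt\lambda}\ge\frac{\eta_jx_j}{128(1+\sqrt{x_j})}.$$
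The sets $B^+$ are disjoint, so these choices define a single control, taken to be zero elsewhere. Sum over $j$ and $k$, and use $2^j\eta_j=4^jx_j/n$. ∎

### 3.3. The Sharp Order

**Theorem 1 (Order of Predictability).** *For every modulus $\omega$ and every $\varepsilon>0$, as $n\to\infty$,*
$$\sup_{\mathcal P(\omega)}V_n\ \asymp\ \sup_{\mathcal P_\varepsilon(\omega)}V_n\ \asymp\ \sqrt n\;\Gamma(J_n),$$
*with constants depending only on $\omega$. For $\omega(h)=h^\gamma$, $0<\gamma\le1$, this order is*
$$\begin{cases}\sqrt n,&\gamma>1/3,\\ \sqrt n\,\log n,&\gamma=1/3,\\ n^{(1-\gamma)/(1+\gamma)},&\gamma<1/3,\end{cases}$$
*and one fixed population in $\mathcal P_\varepsilon(\omega)$ attains it for all large $n$.*

*Proof.* Put $J=J_n$. Maximality gives $n\omega_J\le2n\omega_{J+1}<2^{J+2}$. Hence
$$n\omega_J^2\le2\sqrt n\,2^{J/2}\omega_J^{3/2}\le2\sqrt n\,\Gamma(J).$$
Since $\Gamma(J)\ge\Gamma(1)>0$, Proposition 1 gives the upper bound.

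Let $V^*$ be the supremum of $V_n$ over $\mathcal P_\varepsilon(\omega)$. The single weight $\eta_J=\omega_J$ is admissible by concavity, and it has $x_J\ge1$. Proposition 2 therefore gives $4^J/n\le256V^*$.

Now use the weights of Lemma 3 for this $J$. The inequality $x^{3/2}\le1+2x^2/(1+\sqrt x)$ and Proposition 2 give
$$\frac{\sqrt n\,\Gamma(J)}{19}\le\sum_{j\le J}\frac{4^j}{n}x_j^{3/2}\le\frac43\cdot\frac{4^J}n+256V^*\le600V^*.$$
This is the lower bound.

For $\omega(h)=h^\gamma$ we have $2^{J_n}\asymp n^{1/(1+\gamma)}$ and $\Gamma(J)=\sum_{j\le J}2^{j(1-3\gamma)/2}$, which gives the three orders. For the last claim, take the weights of Lemma 3 with $J=\infty$. If $\gamma<1$, the $x_j$ with $j\le J_n$ are bounded away from zero, so term $j$ in Proposition 2 has order $\sqrt n\,2^{j(1-3\gamma)/2}$. If $\gamma=1$, the term $j=1$ suffices. ∎

**Remarks.** 1. The control in the lower bound uses only the arrivals up to time $\frac12$. One observation period thus achieves the worst-case order of unrestricted feedback.

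2. Proposition 1 does not use (1). It also covers, for example, evenly scheduled customers whose lateness has distribution function $x^\gamma$ on $[0,1]$. Their modulus is $h^\gamma$.

### 3.4. A Gated Queue

Let a $\{0,1\}$-valued control $H$ open and close a station. While the station is open, each arrival brings one unit of work, and the server works at the mean arrival rate $dm_n$. While it is closed, there are no admissions and no service. The workload is
$$Z_H(t)=\sup_{s\le t}\int_{(s,t]}H\,d(A^n-m_n).$$
For a timetable fixed in advance, the netput has mean zero.

**Corollary 1.** *For every population,*
$$\tfrac12V_n\le\sup_H\mathbb EZ_H(1)\le\sup_H\mathbb E\sup_tZ_H(t)\le V_n+4\sqrt n.$$
*Theorem 1 therefore gives the order of the worst expected backlog over $\mathcal P(\omega)$.*

*Proof.* If a $\pm1$-valued control $H^*$ attains (3), the gate $(1+H^*)/2$ has expected netput $V_n/2$.

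For the upper bound, the martingale $M^n=A^n-\Lambda^n$ satisfies
$$\mathbb E[M^n]_1\le\mathbb E\Lambda^n(1)=n.\tag{10}$$
Moreover,
$$\sup_tZ_H(t)\le2\sup_t\Big|\int_0^tH\,dM^n\Big|+\int_0^1|d\Lambda^n-dm_n|.$$
Doob's inequality finishes the proof. ∎

## 4. Diffusion Limits

### 4.1. The Integral Test

We use a theorem of Kurtz and Protter [14, Theorem 2.2]. Suppose that $Y^n$ is the sum of a martingale and an adapted process of finite variation, and that the expected quadratic variation of the first and the expected total variation of the second are bounded in $n$. Let $X^n$ be adapted and càdlàg, with $(X^n,Y^n)\Rightarrow(X,Y)$ in the Skorokhod $J_1$ topology. Then $Y$ is a semimartingale in a filtration to which $X$ and $Y$ are adapted, and $\int X^n_-\,dY^n\Rightarrow\int X_-\,dY$.

**Theorem 2 (Semimartingale Threshold).** *Let $\omega$ be a modulus and $I=\int_0^1(\omega(h)/h)^{3/2}dh$.*

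*(i) If $I<\infty$, then for every population in $\mathcal P(\omega)$ the limit $\tilde W$ is a semimartingale in its natural filtration. If, in addition, $X^n$ is càdlàg and adapted to $A^n$, and $(X^n,\hat A^n)\Rightarrow(X,\tilde W)$ in $J_1$, then $\int X^n_-\,d\hat A^n\Rightarrow\int X_-\,d\tilde W$.*

*(ii) If $I=\infty$, then for every $\varepsilon>0$ some population in $\mathcal P_\varepsilon(\omega)$ has the following property. For every $\kappa\ge0$, with $W$ independent of $\tilde W$, the process $\tilde W-\kappa W$ is not a semimartingale on any nondegenerate subinterval of $[0,1]$, in any filtration.*

*Proof.* (i) By (4) and Theorem 1, $V_n=O(\sqrt n)$. Together with (10), this verifies the Kurtz–Protter condition for
$$\hat A^n=\frac{M^n}{\sqrt n}+\frac{\Lambda^n-m_n}{\sqrt n}.$$
Taking $X^n=0$ shows that $\tilde W$ is a semimartingale in some filtration. Stricker's theorem [17, Chapter II, Theorem 4] passes this property to the natural filtration.

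(ii) Apply Lemma 2 to the weights of Lemma 3 with $J=\infty$, so that $\sum_j2^{j/2}\eta_j^{3/2}=\infty$. Let $X=\tilde W-\kappa W$. By (2), its increments extend by $L^2$ continuity to jointly Gaussian variables $X(D)$, indexed by Borel sets, with
$$\operatorname{Cov}(X(D),X(D'))=(1+\kappa^2)|D\cap D'|-\int_0^1F_p(D)F_p(D')\,dp.\tag{11}$$

Suppose that $X$ is a semimartingale on $[u,v]$. A monotone class argument, using dominated convergence for stochastic integrals, gives $\int\mathbf 1_D\,dX=X(D)$ for all Borel $D\subset(u,v]$.

Fix $w\in(u,v)$, and choose members $C\subset(u,w)$ and $C'\subset(w,v)$ of $\mathcal C$ with positive measure. Let $\mathcal G$ be generated by the increments of $X$ on $[u,w]$. For levels with $\eta_j>0$, put
$$Y_{jk}=\mathbb E[X(B_{jk}\cap C')\mid\mathcal G].$$
The variable $X(B_{jk}\cap C)$ is $\mathcal G$-measurable and has variance at most $(1+\kappa^2)\eta_j2^{-j}$. By (9) and (11), its covariance with $Y_{jk}$ is $-\frac23|C||C'|\eta_j^22^{-j}$. The Cauchy–Schwarz inequality gives
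$$\|Y_{jk}\|_2\ge c\,2^{-j/2}\eta_j^{3/2},$$
where $c>0$ does not depend on $j$ or $k$.

Let $\Sigma_J=\sum_{j\le J}\sum_k|Y_{jk}|$. Each $Y_{jk}$ is centered Gaussian, so
$$\mathbb E\Sigma_J\to\infty,\qquad \|\Sigma_J\|_2\le\sum_{j\le J}\sum_k\|Y_{jk}\|_2=\sqrt{\pi/2}\;\mathbb E\Sigma_J.$$
The Paley–Zygmund inequality yields $\mathbb P(\Sigma_J\ge\frac12\mathbb E\Sigma_J)\ge1/(2\pi)$.

The process
$$H^J=\sum_{j\le J}\sum_k\operatorname{sgn}(Y_{jk})\,\mathbf 1_{B_{jk}\cap C'}$$
is predictable and bounded by $1$. Given $\mathcal G$, the integral $\int H^JdX$ is Gaussian with mean $\Sigma_J$. Therefore, for large $J$,
$$\mathbb P\Big(\int\frac{H^J}{\mathbb E\Sigma_J}\,dX\ge\frac12\Big)\ge\frac1{4\pi}.$$
These integrands tend to zero uniformly, which contradicts dominated convergence for stochastic integrals. ∎

**Corollary 2 (Queue Length Limit).** *Feed a population from Theorem 2(ii) to the single-server queue of [10], with service rate $\mu<1$ and service variance $\sigma^2<\infty$. The limit $\hat Q$ of the centered and scaled queue length is a semimartingale on no nondegenerate subinterval of $[0,1]$. In particular, it is not a $C^2$ function of a finite-dimensional Itô process.*

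*Proof.* On $[0,1]$ the fluid netput $(1-\mu)t$ has its unique minimum at $0$, and the fluid busy time is $t$. Hence [10, Theorem 2] gives $\hat Q=\tilde W-\sigma\mu^{3/2}W$ there. Apply Theorem 2(ii), and Itô's formula for the last claim. ∎

### 4.2. The Averaged Generator

If $F_p$ has density $f_p$, the bridge $W^0\circ F_p$ has infinitesimal variance $f_p$ and drift $-yf_p/(1-F_p)$. These coefficients are defined for all types before the time
$$\tau=\min\{t:\max_pF_p(t)=1\}.$$
Averaging them over $p$ gives the diffusion conjectured in [10]:
$$dY=Y\,d\log G+d(W\circ\bar F),\quad Y(0)=0,\qquad G(t)=\exp\int_0^1\log(1-F_p(t))\,dp.$$
This equation also makes sense without densities. Its solution is centered Gaussian, with covariance
$$G(s)G(t)\int_0^sG^{-2}\,d\bar F,\qquad s\le t<\tau.\tag{12}$$

**Theorem 3 (Rigidity).** *For any population, $\tilde W$ and $Y$ have the same law on $[0,\tau)$ if and only if all the $F_p$ coincide.*

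*Proof.* If they coincide, then $G=1-\bar F$ and (12) equals (2).

Conversely, suppose that (12) equals (2). Let $t_0=\max\{t:\bar F(t)=0\}$. The map $(p,t)\mapsto F_p(t)$ is jointly continuous, so $t_0<\tau$ and $\max_pF_p(s)\to0$ as $s\downarrow t_0$. Writing $x=\bar F(s)$, we obtain
$$G(s)=1-x+o(x),\qquad \int_0^sG^{-2}\,d\bar F=x+x^2+o(x^2).$$
Thus $K(s,s)=x-x^2+o(x^2)$. By (2), $\int F_p(s)^2dp=x^2+o(x^2)$. The function $p\mapsto F_p(s)/x$ has mean one, so it converges to $1$ in $L^2[0,1]$.

Fix $t\in(t_0,\tau)$, divide (2) and (12) by $x$, and let $s\downarrow t_0$. This gives $1-\bar F(t)=G(t)$. The arithmetic and geometric means of $p\mapsto1-F_p(t)$ are therefore equal, so this continuous function is constant. Hence the $F_p$ agree on $[0,\tau)$. By continuity they all equal $1$ at $\tau$. ∎

**Remark.** The Markov property can fail even for a Lipschitz modulus. In the scheduled model of [10, §4.3], $F_p$ is uniform on $[p-T,p+T]$ with $0<T\le\frac12$. After an affine change of time, Theorem 2(i) shows that $\tilde W$ is a semimartingale. At $(s,t,u)=(\frac12-T,\frac12,\frac12+T)$, however, (2) gives $K(s,u)=0$ and $K(s,t)K(t,u)>0$. This violates the identity $K(s,u)K(t,t)=K(s,t)K(t,u)$, which every Gaussian Markov process satisfies.

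### 4.3. Why Not a Change of Measure?

One might try to prove Theorem 2(i) by comparing $\tilde W$ with a bridge and applying Girsanov's theorem. That cannot reach the threshold.

Take $\omega(h)=h^\gamma$ with $\frac13<\gamma\le\frac12$, and the fixed population of Theorem 1. Define an operator $P$ on $L^2[0,1]$ by
$$\langle g,Pg\rangle=\int_0^1\Big(\int g\,dF_p\Big)^2dp.$$
This is a continuum version of the overlap matrix of [9]. The variance of $\int g\,d\tilde W$ is $\|g\|_2^2-\langle g,Pg\rangle$, and for the bridge $P$ is replaced by a projection of rank one. By the Feldman–Hájek theorem [3, Chapter 6], the two laws are singular unless $P$ is Hilbert–Schmidt.

The orthonormal functions $e_{jk}=\mathbf 1_{B_{jk}}/\sqrt{|B_{jk}|}$ satisfy $\langle e_{jk},Pe_{jk}\rangle=\frac23\eta_j$, and $\sum_j2^j\eta_j^2=\infty$. So $\tilde W$ is a semimartingale whose law is singular to that of $W^0$. Moreover, $\int\chi^2(F_p\|\bar F)\,dp=\operatorname{tr}P-1=\infty$, so the $\chi^2$ capacity used in [9, 15] is infinite.

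## 5. Conclusions and Future Work

Under the Lipschitz hypothesis of [10] alone, the Gaussian limit theorem cannot be strengthened to a semimartingale description. Regularity in total variation restores that description, and the integral test identifies exactly which moduli guarantee it. The same test decides whether the predictability of the traffic always stays on the $\sqrt n$ scale.

Theorems 1 and 2 are sharp over the class $\mathcal P(\omega)$; they do not classify individual populations. Narrower classes, such as translates of one lateness law, may have a different threshold. Finding the order of $V_n$ for such scheduled traffic is a natural next step.

## Appendix. Proofs of Lemmas

### A.1. Proof of Lemma 1

Assume $r\ge1$, and write $g_i=g((T_l)_{l\ne i})$. For $i\ne l$, let $F_i\wedge F_l$ be the minimum of the two measures, and put
$$\theta_{il}=\frac{d(F_i\wedge F_l)}{dF_l}(T_l)\in[0,1],\qquad \rho_{il}=\mathbb E\theta_{il}=1-d(F_i,F_l).$$
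Then $\operatorname{Var}\theta_{il}\le\rho_{il}(1-\rho_{il})$. For any bounded function $\xi$ of $(T_m)_{m\ne i,l}$,
$$\mathbb E[g_i\,\theta_{il}\,\xi]=\mathbb E[g_l\,\theta_{li}\,\xi].\tag{13}$$
Indeed, by the symmetry of $g$, both sides equal $\int\mathbb E[g(x,(T_m)_{m\ne i,l})\,\xi]\,(F_i\wedge F_l)(dx)$.

*Exchange within a pair.* Put $\rho_k=\rho_{i_ki'_k}\ge\frac12$ and
$$\xi_k=\theta_{i_ki_k'}-\rho_k,\qquad b_k=\mathbb E[g_{i_k}\xi_k].$$
The variable $\xi_k$ is a centered function of $T_{i'_k}$ with variance at most $\delta$. Define $b'_k$ by reversing the roles of $i_k$ and $i_k'$. Identity (13) with $\xi=1$ reads
$$\rho_k(a_{i_k}-a_{i'_k})=b'_k-b_k.\tag{14}$$

*Exchange with $R$.* Apply (13) with $i=i_k$, $l\in R$ and $\xi=\xi_k$, and average over $l$. This gives
$$\bar\rho_k\,b_k=\frac1{|R|}\sum_{l\in R}\mathbb E[g_l\,\theta_{li_k}\xi_k]-\mathbb E[g_{i_k}\zeta_k\xi_k],\tag{15}$$
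where
$$\bar\rho_k=\frac1{|R|}\sum_{l\in R}\rho_{i_kl}\ge\frac12,\qquad \zeta_k=\frac1{|R|}\sum_{l\in R}(\theta_{i_kl}-\rho_{i_kl}).$$

Fix $l\in R$. The variables $\theta_{li_k}\xi_k$, $k\le r$, depend on disjoint pairs of arrival times, so they are independent. Each is centered, because $\theta_{li_k}$ depends only on $T_{i_k}$ and is independent of $\xi_k$. Each has second moment at most $\delta$. Bessel's inequality gives
$$\sum_k\big(\mathbb E[g_l\,\theta_{li_k}\xi_k]\big)^2\le\delta\,\mathbb Eg_l^2\le\delta.$$
The first term on the right of (15) therefore has $\ell^2$ norm, in $k$, at most $\sqrt\delta$.

The summands of $\zeta_k$ are independent and centered, so $\mathbb E\zeta_k^2\le1/(4|R|)$. By the Cauchy–Schwarz inequality, the second term has $\ell^2$ norm at most $\sqrt{r\delta/(4|R|)}\le\frac12\sqrt\delta$.

Hence $\|b\|_2\le3\sqrt\delta$, and likewise $\|b'\|_2\le3\sqrt\delta$. By (14), the differences $a_{i_k}-a_{i_k'}$ have $\ell^2$ norm at most $12\sqrt\delta$. ∎

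### A.2. Proof of Lemma 2

Admissibility gives $\eta_0:=1-\sum_{j\ge1}\eta_j\ge0$. Levels of weight zero receive empty sets and are omitted below.

Split each $C\in\mathcal C$ into Borel parts of measures $\eta_j|C|$, $j\ge0$. Let $D_j$ be the union of the $j$th parts, and let $U_j$ be the uniform law on $D_j$.

For $j\ge1$, divide $[0,1]$ into finitely many intervals of length at most $\varepsilon\eta_j2^{-j-1}$. For each such interval $E$ and each $C\in\mathcal C$, split $D_j\cap C\cap E$ into $2^j$ Borel parts of equal measure. Let $B_{jk}$ be the union of the $k$th parts, and let $U_{jk}$ be the uniform law on it. Then $|B_{jk}\cap C|=\eta_j2^{-j}|C|$.

The distribution functions $U_{jk}$ and $U_j$ agree at the endpoints of the intervals $E$. By monotonicity,
$$\sup_t|U_{jk}(t)-U_j(t)|\le\varepsilon2^{-j-1}.\tag{16}$$

Define the absolutely continuous laws
$$F_p=\eta_0U_0+\sum_{j\ge1}\eta_j\sum_k\phi_{jk}(p)\,U_{jk}.$$
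They satisfy (9). Since $\int\phi_{jk}=2^{-j}$, their average is Lebesgue measure.

At almost every point, two tents of level $j$ have nonzero slope, and these slopes are $\pm2^j$. Hence
$$\sum_k|\phi_{jk}(p)-\phi_{jk}(q)|\le2\min(1,2^j|p-q|).\tag{17}$$
Admissibility now gives $d(F_p,F_q)\le\omega(|p-q|)$. Finally, the tents sum to one, so
$$F_p(t)-F_q(t)=\sum_{j\ge1}\eta_j\sum_k\big(\phi_{jk}(p)-\phi_{jk}(q)\big)\big(U_{jk}(t)-U_j(t)\big).$$
By (16) and (17), this is at most $\varepsilon|p-q|$ in absolute value. ∎

### A.3. Proof of Lemma 3

We use the standard decomposition of a concave function into ramps. Let $\tilde\omega$ interpolate $\omega$ linearly between the points $2^{-j}$, $j\ge1$, and be constant on $[\frac12,1]$. Then $\tilde\omega\le\omega$.

Let $s_j=2^{j+1}(\omega_j-\omega_{j+1})$ be its slope on $[2^{-j-1},2^{-j}]$ for $j\ge1$, and put $s_0=0$. By concavity, $\beta_j:=2^{-j}(s_j-s_{j-1})\ge0$. Integrating the slopes from $0$ gives
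$$\tilde\omega(h)=\sum_{j\ge1}\beta_j\min(1,2^jh).$$

If $J=\infty$, take $\eta=\beta$. Otherwise take $\eta_j=\beta_j$ for $j<J$, $\eta_J=\sum_{j\ge J}\beta_j$, and $\eta_j=0$ for $j>J$. Moving weight down to level $J$ can only decrease the sum of ramps, and leaves it unchanged for $h\ge2^{-J}$. The weights are therefore admissible, and for integers $1\le l\le J$,
$$2^{l/3}\omega_l=\sum_j2^{j/3}\eta_j\,\min\big(2^{(l-j)/3},\,2^{-2(l-j)/3}\big).$$
The kernel sums to less than $7$ over $l-j\in\mathbb Z$. Young's convolution inequality in $\ell^{3/2}$ gives the claimed bound, since $7^{3/2}<19$.

For $\omega(h)=h^\gamma$ we have $s_j=2(1-2^{-\gamma})2^{j(1-\gamma)}$ for $j\ge1$. Hence $\beta_1>0$, and $\beta_j\asymp2^{-\gamma j}$ when $\gamma<1$. ∎
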